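# Total Effects and the Limits of Knockoffs with Non-Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model-X knockoffs replace features without leaving their joint distribution, which makes them a natural tool for assessing dependent and constrained features. They are useful only if the knockoff $\tilde X$ differs appreciably from the feature vector $X\in\mathbb R^d$. For well-conditioned Gaussian features, $\mathbb E|X-\tilde X|^2$ can be of order $d$. We show that this property does not survive small changes in curvature. For every $\varepsilon\in(0,1/2]$ and all large $d$, there is a density $e^{-V}$ with $(1-\varepsilon)I\preceq\nabla^2V\preceq(1+\varepsilon)I$ under which every knockoff satisfies $\mathbb E|X-\tilde X|^2=O(d^{1/3}\log^2d)$. The exponent is sharp: whenever $\|\nabla^2V\|$ is bounded by a constant, we construct a knockoff that reaches order $d^{1/3}/\log^2d$. In a linear model with the former features, the best knockoff filter needs $d^{2/3}$ times the sample size that suffices for the conditional randomization test, up to logarithms. If a fixed error $\delta<1/2$ in total variation is allowed, the sharp exponent for the median squared displacement becomes $1/2$. We also exhibit linear constraints under which resampling one random feature is optimal up to logarithms. Finally, for delocalized rotations of i.i.d. sources with four moments, we show that the best displacement is asymptotically determined by the Gaussian convolution factor of the sources.

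**Keywords** Feature Importance; Model-X Knockoffs; Constrained Features; Log-Concave Distributions

## 1 Introduction

Many measures of feature importance record how a prediction changes when one feature is replaced. Under dependence, the replacement must be chosen with care. A free permutation leads to extrapolation [Hooker et al., 2021], and under constraints it can produce infeasible points. Borgonovo et al. [2024] address this problem for total effects [Homma and Saltelli, 1996] by conditional resampling and by reweighting with a density quotient. They also point to the model-X knockoffs of Candès et al. [2018] as an alternative, and note that knockoffs are hard to construct under complex dependence.

The alternative is attractive. A single knockoff vector supplies feasible replacements for all features and all groups of features at once. It yields importance measures [Watson and Wright, 2021] and, through the knockoff filter [Barber and Candès, 2015], control of the false discovery rate. Knockoffs exist for every distribution, since $\tilde X=X$ is one. The question is whether there are knockoffs that differ enough from $X$ to be informative.

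Most of the literature treats this as a matter of design. There are exact constructions for hidden Markov models [Sesia et al., 2019] and latent variable models [Gimenez et al., 2019], and approximate ones based on generative networks [Romano et al., 2020]. Bates et al. [2021] characterize all knockoff distributions and bound the cost of sampling them. They benchmark the correlation between features and knockoffs against a bound computed from the covariance matrix. Analyses of power concentrate on Gaussian or fixed designs [Spector and Janson, 2022, Wang and Janson, 2022]. Closest to our purpose, Li and Fithian [2021] identify fixed designs for which every knockoff filter fails. Their obstruction lies in the spectrum of the Gram matrix.

Our goal is to determine what the best knockoff can achieve when no such second-order obstruction is present. We consider strongly log-concave features whose potential has a Hessian uniformly close to the identity. We prove that, in the worst case over this class, the best knockoff retains a fraction $d^{-2/3}$ of the summed total effects of $X_1+\dots+X_d$, up to logarithms. The negative half of this statement covers every exact sampler, with full knowledge of the distribution and unlimited computing time. The positive half needs only a bounded Hessian. To our knowledge, neither half was known.

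Section 2 links knockoffs, total effects and the number of discoveries. Section 3 gives the impossibility theorem, Section 4 the matching construction, and Section 5 the consequence for sample sizes. Section 6 shows that knockoffs also degenerate in explicit families: Gaussian features under linear constraints, and rotations of independent sources. All proofs are in Appendix A.

## 2 Knockoffs and Total Effects

### 2.1 A Geometric Perspective

Let $X$ be a random vector in $\mathbb R^d$, and let $|\cdot|$ be the Euclidean norm. For $u\subseteq[d]$, the vector $x'_u:x_{-u}$ takes its coordinates in $u$ from $x'$ and the others from $x$. The total effect of feature $j$ in a square integrable model $g$ is $\tau_j=\mathbb E[\mathbb V[g(X)|X_{-j}]]$.

**Definition 1.** A law on $\mathbb R^d\times\mathbb R^d$ is *swap invariant* if, for each $j$, it is unchanged when $x_j$ and $\tilde x_j$ are exchanged. We call $\tilde X$ a *knockoff* of $X$ if the law of $(X,\tilde X)$ is swap invariant. We call it a *$\delta$-knockoff* if $\tilde X$ has the law of $X$ and the law of $(X,\tilde X)$ is within total variation distance $\delta$ of a swap invariant law.

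Using a knockoff in place of a conditionally independent replicate in Jansen's formula gives the *knockoff total effect*

$$\tilde\tau_j=\tfrac12\,\mathbb E\big[(g(X)-g(\tilde X_j:X_{-j}))^2\big].$$

For $g(x)=\sum_jx_j$ we have $\sum_j\tilde\tau_j=\frac12\mathbb E|X-\tilde X|^2$, while $\sum_j\tau_j$ is of order $d$ if the conditional variances are of order one. We therefore study

$$\Delta(X)=\sup\big\{\mathbb E|X-\tilde X|^2:\ \tilde X\text{ is a knockoff of }X\big\}.$$

Two constructions serve as benchmarks. Resampling one uniformly chosen feature from its conditional law always gives a knockoff, with $\tilde\tau_j=\tau_j/d$. At the other extreme, suppose that $X=X^0+sN$, with $N$ standard Gaussian and independent of $X^0$. Then

$$\tilde X=X^0-sN\tag{1}$$

is a knockoff and $\Delta(X)\ge4s^2d$. This covers all Gaussian vectors with covariance matrix $\Sigma\succeq s^2I$.

For $M\in\mathbb R^d$ and $R\in[0,\infty)^d$, the *box* $(M,R)$ has the corners $M+\zeta\circ R$, where $\zeta\in\{-1,1\}^d$ and $\circ$ is the coordinatewise product. The following standard observation says that a knockoff writes the law of $X$ as a mixture of uniform laws on the corners of boxes.

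**Lemma 2.** *Let $(X,\tilde X)$ be swap invariant, $M=(X+\tilde X)/2$ and $R_j=|X_j-\tilde X_j|/2$. Given $(M,R)$, the pair $(X,\tilde X)$ is distributed as $(M+\zeta\circ R,\,M-\zeta\circ R)$ with $\zeta$ uniform.*

*Proof.* Swapping an independent, uniformly chosen set of coordinates preserves the law of the pair and leaves $(M,R)$ unchanged. $\square$

Table 1 summarizes our results.

*Table 1: Largest attainable squared displacement $|X-\tilde X|^2$. Rows two to four omit logarithmic factors.*

| Features | Reference | Order |
|---|---|---|
| Gaussian, covariance eigenvalues of order one | Equation (1) | $d$ |
| Hessian within $1\pm\varepsilon$, worst case | Theorems 4(a), 5(a) | $d^{1/3}$ |
| The same, $\delta$-knockoffs, median, fixed $\delta\in(0,1/2)$ | Theorems 4(b), 5(b) | $d^{1/2}$ |
| Gaussian under $\lfloor\sqrt d\rfloor$ Hadamard constraints | Theorem 7 | $1$ |
| Delocalized rotation of i.i.d. sources | Theorem 8 | $4s_\nu^2d+o(d)$ |

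### 2.2 The Link with the Knockoff Filter

Suppose that we observe $n$ independent copies of $(X,\tilde X,Y)$. Here $\tilde X$ is a knockoff, and $Y-g(X)\sim\mathcal N(0,\sigma^2)$ is independent of $(X,\tilde X)$.

A *knockoff filter* of level $\alpha\in(0,1)$ computes statistics $W_1,\dots,W_d$. Swapping feature $j$ with its knockoff in all observations must reverse the sign of $W_j$ and leave the other statistics unchanged. The filter selects $\{j:W_j\ge t\}$ for a data-dependent $t\in(0,\infty]$ satisfying $\#\{j:W_j\le-t\}\le\alpha\,\#\{j:W_j\ge t\}$. Both thresholds of Barber and Candès [2015] are of this form.

**Proposition 3.** *For every model $g$ and every knockoff filter, the number $D$ of selected features satisfies*

$$\mathbb E[D]\le C_\alpha\Big(1+\frac n{\sigma^2}\sum_{j=1}^d\tilde\tau_j\Big).$$

*Proof.* See Appendix A.1. $\square$

Thus no choice of statistics compensates for small knockoff total effects.

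## 3 Log-Concave Features with Only Near-Copies as Knockoffs

For $\varepsilon\in(0,1/2]$, let $\mathcal F_{d,\varepsilon}$ be the class of densities $e^{-V}$ on $\mathbb R^d$ with $V\in C^2$ and

$$(1-\varepsilon)I\preceq\nabla^2V(x)\preceq(1+\varepsilon)I\qquad\text{for all }x.$$

By the Cramér–Rao and Brascamp–Lieb inequalities, all eigenvalues of the covariance matrix lie between $(1+\varepsilon)^{-1}$ and $(1-\varepsilon)^{-1}$. So do all conditional variances $\mathbb V[X_j|X_{-j}]$. By these diagnostics, the features are almost independent when $\varepsilon$ is small.

**Theorem 4.** *Fix $\varepsilon\in(0,1/2]$. There is a constant $C_\varepsilon$ such that the following hold for all large $d$.*

*(a) For some density in $\mathcal F_{d,\varepsilon}$,*
$$\Delta(X)\le C_\varepsilon\,d^{1/3}\log^2d .$$

*(b) For some density in $\mathcal F_{d,\varepsilon}$, every $\delta\ge0$ and every $\delta$-knockoff,*
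$$\Pr\big(|X-\tilde X|^2>C_\varepsilon\,d^{1/2}\log^2d\big)\le\delta+C_\varepsilon/d .$$

*Proof.* See Appendix A.2. $\square$

In case (a), the average correlation between a feature and its knockoff is $1-O(d^{-2/3}\log^2d)$, whichever sampler is used.

The intuition is as follows, with logarithms omitted. We take $V(x)=|x|^2/2+aG(x)$, where $G$ is a Gaussian random field with unit variance and correlation length $\sqrt k$. The bound on the Hessian permits the amplitude $a\approx k/\sqrt d$. On the corners of any box with $|R|^2\gg k$, the values of $G$ look standard normal as far out as $\sqrt k$ standard deviations. Under the feature density they are shifted by $-a$. The shift is visible in the bulk when $a\gg1$, that is, when $k\gg d^{1/2}$. It is visible in the tail already when $a\sqrt k\gg1$, that is, when $k\gg d^{1/3}$.

## 4 A Matching Construction via Density Quotients

Let $X$ have density $f=e^{-V}$, rescaled so that $\|\nabla^2V\|\le1$ in operator norm. No convexity is required. With a small universal constant $c_0$, set

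$$r=\frac1{4\sqrt{\log d}},\qquad k=\Big\lfloor\frac{c_0\,d^{1/3}}{\log d}\Big\rfloor.\tag{2}$$

The *random box knockoff* is generated in three steps.

1. Draw $\xi_1,\dots,\xi_k$ independently and uniformly from $\{\pm re_1,\dots,\pm re_d\}$, independently of $X$. If two of them use the same coordinate, return $\tilde X=X$.
2. Write $\xi_T=\sum_{i\in T}\xi_i$ and $Q=\{X+\xi_T:T\subseteq[k]\}$. Let $\pi$ be the law on $Q$ proportional to $f$. Call $Q$ *flat* if there is a product law $q$ on $Q$ whose $k$ two-point marginals have rational probabilities in $[1/30,29/30]$, and whose density quotient satisfies $\pi/q\ge1/10$ at every corner. Choose the first such $q$ in a fixed enumeration, so that $q$ depends on $Q$ only.
3. If $Q$ is flat, then with probability $q(X)/(10\pi(X))$ draw $\tilde X$ afresh from $q$. In all other cases return $\tilde X=X$.

Given $Q$, the vector $X$ has law $\pi$, because each corner generates $Q$ for exactly one choice of signs. Given a flat $Q$, the law of $(X,\tilde X)$ is therefore $\frac1{10}q\otimes q$ plus a measure on the diagonal. Both parts are swap invariant, so $\tilde X$ is an exact knockoff. Validity thus rests on the usual latent variable argument [Gimenez et al., 2019]. The difficulty is to show that $Q$ is often flat.

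**Theorem 5.** *There are universal constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $X$ have density $e^{-V}$ with $V\in C^2(\mathbb R^d)$ and $\|\nabla^2V\|\le L$ everywhere.*

*(a) The random box knockoff satisfies, for every $j$,*
$$\mathbb E[(X_j-\tilde X_j)^2]\ge\frac{c}{L\,d^{2/3}\log^2d}.$$

*(b) For each $\delta\in(0,1)$, some $\delta$-knockoff satisfies $|X-\tilde X|^2\ge2\delta\sqrt d/L$ with probability at least $1-\delta-8/d$.*

*Proof.* See Appendix A.3. $\square$

Together, Theorems 4 and 5 give

$$c\,\frac{d^{1/3}}{\log^2d}\ \le\ \inf_{\mathcal F_{d,\varepsilon}}\Delta(X)\ \le\ C_\varepsilon\,d^{1/3}\log^2d .$$

To prove part (a), we show that $V$ is within about $k^{3/2}/\sqrt d$ of an additive function, simultaneously at all $2^k$ corners. For quadratic $V$, estimates of this type follow from the bounds of Rudelson and Vershynin [2007] on the cut norm of random submatrices. Here the Hessian may change completely across the box, and a different argument is needed. Part (b) is a short consequence of the standard analysis of the Langevin algorithm [Dalalyan, 2017].

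## 5 Sample Sizes for Linear Models

We compare knockoff filters with the conditional randomization test of Candès et al. [2018]. That test resamples one feature at a time from its conditional law and is valid under the same assumptions. With a Bonferroni correction, it also controls the false discovery rate.

**Corollary 6.** *Fix $\varepsilon$ and $\alpha$, and let $d$ be large. Let $X$ have the density of Theorem 4(a), translated to have mean zero. Let $A$ be a uniformly random subset of $[d]$ of size $m\ge1/\alpha$, independent of the features and their knockoffs. Let $g(x)=m^{-1/2}\sum_{j\in A}x_j$ and $\sigma=1$. The following hold with $C=C(\varepsilon,\alpha)$.*

*(a) For every knockoff and every knockoff filter, the expected fraction of $A$ that is selected is at most*
$$C\Big(\frac1m+\frac{n\log^2d}{m\,d^{2/3}}\Big).$$

*(b) If $n\ge Cm\,d^{2/3}\log^3d$, a knockoff filter based on the random box knockoff selects all of $A$ with probability at least $1-1/d$.*

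*(c) If $n\ge Cm\log d$, a conditional randomization test at level $\alpha/d$ for each feature selects all of $A$ with probability at least $1-1/d$.*

*Proof.* See Appendix A.4. $\square$

## 6 Explicit Families

The densities in Theorem 4 come from a probabilistic construction. This section shows that knockoffs also degenerate for distributions that an analyst might write down.

### 6.1 Features Constrained on a Polyhedral Cone

Let $a_1,\dots,a_m$ be orthonormal vectors with entries $\pm d^{-1/2}$, for instance rows of a normalized Hadamard matrix.

**Theorem 7.** *Let $d$ be large and $1\le m\le\sqrt d$. Let $X$ be standard Gaussian, conditioned on $\langle a_i,X\rangle\ge0$ for all $i\le m$. The eigenvalues of its covariance matrix lie in $[1-2/\pi,1]$, and $\mathbb E[\mathbb V[X_j|X_{-j}]]\ge c$ for every $j$. Nevertheless,*

$$\Delta(X)\le C\Big(\frac{\sqrt{d\log d}}m+\log^2d\Big).$$

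*The constants $c,C>0$ are universal.*

*Proof.* See Appendix A.5. $\square$

The single constraint $\sum_jX_j\ge0$ already reduces $\Delta(X)$ from $4d$ to $O(\sqrt{d\log d})$. With $m=\lfloor\sqrt d\rfloor$, no knockoff improves on the displacement obtained by resampling one random feature by more than a factor $O(\log^2d)$.

### 6.2 Rotations of Independent Sources

Let $X=UZ$, where $Z_1,\dots,Z_d$ are i.i.d. with a fixed law $\nu$ of mean zero, variance one and finite fourth moment. We assume that the orthogonal matrices $U=U^{(d)}$ are *delocalized*:

$$\max_{i,j}|U_{ji}|\to0,\qquad\big\|(U_{ji}^2-1/d)_{j,i}\big\|\to0.\tag{3}$$

Normalized Hadamard matrices satisfy (3). Let $s_\nu^2$ be the largest $s^2\ge0$ such that $\nu$ is the convolution of $\mathcal N(0,s^2)$ with a probability law. The maximum is attained, by Lévy's continuity theorem.

**Theorem 8.** *Under these assumptions, as $d\to\infty$,*

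$$\frac{\Delta(X)}d\to4s_\nu^2,\qquad\inf_{\tilde X}\ \frac1d\sum_{j=1}^d|\operatorname{corr}(X_j,\tilde X_j)|\to\max\{0,\,1-2s_\nu^2\},$$

*where the infimum is over all knockoffs. The limits are the same if $\delta_d$-knockoffs with $\delta_d\to0$ are allowed.*

*Proof.* See Appendix A.5. $\square$

Asymptotically, nothing improves on the reflection (1) of a Gaussian factor. Such a factor forces unbounded support and Gaussian decay of the characteristic function. Hence $s_\nu=0$ for bounded, Laplace, logistic and standardized gamma sources. For these sources the covariance matrix is exactly the identity, so the covariance benchmark for the mean absolute correlation is zero. The true optimum tends to one.

## 7 Final Remarks

The difficulty of building knockoffs under complex dependence is not only computational. Even a potential with nearly constant curvature can force every knockoff to be a near-copy. In that class we have identified the worst case up to logarithms, for both exact and approximate knockoffs. Estimators and tests that resample one feature at a time avoid the obstruction, because they do not require all $2^d$ combinations of replacements to follow the feature law.

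The results have limits. A factor $\log^4d$ separates our two bounds on $\Delta$. Theorem 5(a) bounds the knockoff total effects of linear models from below, but we do not prove such a bound for every $g$. Its sampler inspects $2^k$ corners, so it establishes existence and is not a practical algorithm. Corollary 6 concerns the standard filter with one exact knockoff copy. Weaker notions of validity, such as moment matching or the coordinatewise conditions of Barber et al. [2020], are not covered.

## A Proofs

Except in Appendix A.1, $d$ is large. We put $B=4\sqrt{\log d}$ and use the following standard facts (see Ledoux [2001]).

- On the discrete cube, $\mathbb V[h(\zeta)]\le\frac14\sum_j\mathbb E|h(\zeta)-h(\zeta^{(j)})|^2$, where $\zeta^{(j)}$ has its $j$th sign reversed.
- Let $\Gamma$ be a standard Gaussian vector. A $1$-Lipschitz function of $\Gamma$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Also, $\Pr(\Gamma\in\mathcal A)\Pr(\operatorname{dist}(\Gamma,\mathcal A)>t)\le e^{-t^2/4}$.
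- If $X$ has density $e^{-V}$ and $V-|x|^2/4$ is convex, possibly with infinite values, then $\Pr(|\langle\theta,X-\mathbb EX\rangle|>t)\le2e^{-t^2/4}$ for unit vectors $\theta$.

In the last situation, if $\tilde X$ has the law of $X$, it follows that

$$\Pr\big(\max_jR_j>B\big)\le4d^{-3},\qquad\mathbb E|R|^4\le Cd^2.\tag{4}$$

By the Cauchy–Schwarz inequality, an event of probability $O(d^{-3})$ then contributes $o(1)$ to $\mathbb E|R|^2$.

### A.1 Proof of Proposition 3

Let $P$ be the law of the data and $P_u$ its image when the features in $u$ are swapped. Let $\bar P=2^{-d}\sum_uP_u$. Under $P_u$, the features and knockoffs have the same law as under $P$, and the regression function is $g(\tilde x_u:x_{-u})$. Convexity of relative entropy, Lemma 2 and the inequality on the cube give

$$\mathrm{KL}(P\|\bar P)\le\frac n{2\sigma^2}\,2^{-d}\sum_u\mathbb E\big[(g(X)-g(\tilde X_u:X_{-u}))^2\big]=\frac n{\sigma^2}\mathbb E\big[\mathbb V[g(X)|M,R]\big]\le\frac n{2\sigma^2}\sum_j\tilde\tau_j .$$

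Order the nonzero $W_j$ by decreasing absolute value, breaking ties by index. Let $\Lambda$ be the largest $i\ge0$ such that at least $i/(1+\alpha)$ of the first $i$ are positive. Then $D\le\Lambda$.

Under $\bar P$, the signs are independent and uniform given the absolute values. Hoeffding's inequality yields $\bar P(\Lambda=i)\le e^{-2\gamma i}$, where $\gamma=(1-\alpha)^2/(4(1+\alpha)^2)$. Hence $\mathbb E_{\bar P}e^{\gamma\Lambda}\le(1-e^{-\gamma})^{-1}$. The variational inequality $\gamma\,\mathbb E_P\Lambda\le\mathrm{KL}(P\|\bar P)+\log\mathbb E_{\bar P}e^{\gamma\Lambda}$ completes the proof. $\square$

### A.2 Proof of Theorem 4

In this proof, $k=Kd^{1/3}\log^2d$ for part (a) and $k=Kd^{1/2}\log^2d$ for part (b). The constant $K=K(\varepsilon)$ is chosen below. Put

$$\ell^2=\frac k{20\log d},\qquad\lambda=\frac{\sqrt k}{4B}.$$

Let $\Gamma$ be standard Gaussian in $(\mathbb R^2)^{\otimes d}$, and define

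$$\Phi(x)=\bigotimes_{j=1}^d\big(\cos(x_j/\ell),\sin(x_j/\ell)\big),\qquad G(x)=\langle\Gamma,\Phi(x)\rangle .$$

The field $G$ is $2\pi\ell$-periodic in each coordinate. It has unit variance and covariance $\kappa(x,y)=\prod_j\cos((x_j-y_j)/\ell)$. We establish finitely many properties, each with probability tending to one over $\Gamma$, and then fix a realization that has all of them.

**Step 1: The Hessian.** Every function $P(x)=\langle\Gamma',\Phi(x)\rangle$ satisfies $\partial_jP(x)=\ell^{-1}P(x+\frac{\pi\ell}2e_j)$, and its derivatives are again of this form. In particular $\|\partial_jP\|_\infty\le\|P\|_\infty/\ell$. Hence $\|P\|_\infty$ is at most twice the maximum of $|P|$ on a grid of mesh $\ell/d$. By periodicity, $(7d)^d$ grid points suffice.

For a unit vector $\theta$, the variable $\theta^T\nabla^2G(x)\theta$ is centered Gaussian with variance $\ell^{-4}\mathbb E\langle\theta,\zeta\rangle^4\le3\ell^{-4}$. Take a union bound over the grid and a $1/4$-net of the sphere with at most $9^d$ points. With probability tending to one,

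$$\|G\|_\infty\le C_0\sqrt{d\log d},\qquad\sup_x\|\nabla^2G(x)\|\le C_0\ell^{-2}\sqrt{d\log d}.\tag{5}$$

Set

$$a=\frac{\varepsilon\ell^2}{C_0\sqrt{d\log d}},\qquad f(x)\propto\exp\big(-|x|^2/2-aG(x)\big).$$

Under (5), $f\in\mathcal F_{d,\varepsilon}$. For both choices of $k$ we have $a\le\lambda\le\sqrt d$.

**Step 2: One large box.** Call a box *large* if $|R|^2\ge k$ and $\max_jR_j\le B$. Fix a large box, and write $\operatorname{av}$ for the average over independent uniform corners $x,y$.

The set $T$ on which the signs of $x$ and $y$ differ is uniform, and $\kappa(x,y)=\prod_{j\in T}\cos(2R_j/\ell)$. Since $2B/\ell\le\pi/2$,

$$0\le\kappa(x,y)\le\exp\Big(-2\ell^{-2}\sum_{j\in T}R_j^2\Big).$$

By Hoeffding's inequality, $\sum_{j\in T}R_j^2\ge|R|^2/4$ except with probability at most $\exp(-|R|^2/(8B^2))\le e^{-2\lambda^2}$. Outside this exceptional event, $\kappa\le d^{-10}$. Consequently, for $|t|\le\lambda$,

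$$\operatorname{av}e^{t^2\kappa}\le2,\qquad\operatorname{av}\kappa e^{t^2\kappa}\le3d^{-10}.\tag{6}$$

Let $Z_t=\operatorname{av}\exp(tG(x)-t^2/2)$, regarded as a function of $\Gamma$. We bound its lower tail by a convexity argument from spin glass theory [Talagrand, 2003]. By (6),

$$\mathbb EZ_t=1,\qquad\mathbb EZ_t^2\le2,\qquad\mathbb E|\nabla_\Gamma Z_t|^2=t^2\operatorname{av}\kappa e^{t^2\kappa}\le3d^{-9}.$$

The Paley–Zygmund and Markov inequalities show that $\mathcal A=\{Z_t\ge1/2,\ |\nabla_\Gamma Z_t|\le d^{-4}\}$ has probability at least $1/8-3/d\ge1/10$. As $Z_t$ is convex, $Z_t\ge1/2-d^{-4}\operatorname{dist}(\Gamma,\mathcal A)$. Therefore

$$\Pr(Z_t<1/3)\le\Pr(\operatorname{dist}(\Gamma,\mathcal A)>d^2)\le10e^{-d^4/4}.\tag{7}$$

Next, let $\chi:\mathbb R\to[0,1]$ be $1$-Lipschitz. For any weights $|b(x)|\le1$ we have $|\operatorname{av}b(x)\Phi(x)|^2\le\operatorname{av}\kappa\le3d^{-10}$. Hence $\operatorname{av}\chi(G(x))$ is a $\sqrt3d^{-5}$-Lipschitz function of $\Gamma$. With $N_0\sim\mathcal N(0,1)$,

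$$\Pr\big(\operatorname{av}\chi(G)>\mathbb E\chi(N_0)+d^{-3}\big)\le e^{-d^4/6}.\tag{8}$$

**Step 3: All large boxes.** Modulo periodicity, the parameters $(M,R)$ of large boxes admit a $d^{-3}$-net in the maximum norm, consisting of $\exp(O(d\log d))$ large boxes. Under (5), passing to the nearest box of the net changes $G$ at each corner by at most $2d^{-2}\|G\|_\infty/\ell\le1/d$.

Fix $\chi$, and apply (7) and (8) on the net. With probability tending to one, *every* large box satisfies

$$Z_\lambda\ge\tfrac14,\qquad Z_{-a}\ge\tfrac14,\qquad\operatorname{av}\chi(G)\le\mathbb E\chi(N_0)+2/d.\tag{9}$$

A standard Gaussian vector $N\in\mathbb R^d$ is a uniform corner of the box $(0,(|N_j|)_j)$, and this box is large with probability tending to one. Writing $\mathbb E_N$ for integration over $N$ alone, we deduce from (9) that

$$\mathbb E_Ne^{-aG(N)}\ge\tfrac15e^{a^2/2}.\tag{10}$$

**Step 4: Part (a).** Here $\lambda a=\varepsilon K^{3/2}\log d/(320C_0)$. Choose $K$ so that $\lambda a=4\log d$, and put $\psi=\exp(\lambda G-\lambda^2/2)$.

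The expectation over $\Gamma$ of $\mathbb E_N[\psi(N)e^{-aG(N)}]$ equals $e^{a^2/2-\lambda a}$. By Markov's inequality and (10), with probability tending to one,

$$\int\psi f\le5d^{-3}.$$

Fix a realization with all these properties. Let $X\sim f$, and let $\tilde X$ be any knockoff. Lemma 2 and (9) give

$$5d^{-3}\ge\mathbb E\big[\mathbb E[\psi(X)|M,R]\big]\ge\tfrac14\Pr\big((M,R)\text{ is large}\big).$$

With (4), this gives $\Pr(|R|^2\ge k)\le24d^{-3}$. Hence $\mathbb E|X-\tilde X|^2=4\mathbb E|R|^2\le4k+o(1)$, uniformly over knockoffs.

**Step 5: Part (b).** Here $a=\varepsilon K\sqrt{\log d}/(20C_0)$. Choose $K$ so that $a=4\sqrt{\log d}$. Let $\chi$ equal one on $(-\infty,-a/2-1]$ and zero on $[-a/2,\infty)$, and interpolate linearly. Then $\mathbb E\chi(N_0)\le d^{-2}$.

The expectation over $\Gamma$ of $\mathbb E_N[(1-\chi(G(N)))e^{-aG(N)}]$ is at most
$$e^{a^2/2}\Pr(N_0>a/2-1)=e^{a^2/2}d^{-2+o(1)}.$$
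By Markov's inequality and (10), $\int(1-\chi(G))f\le1/d$ with probability tending to one. Fix such a realization.

Let $\tilde X$ be a $\delta$-knockoff, and let $E$ be the event that $(M,R)$ is large. Under any swap invariant law, Lemma 2 and (9) bound the expectation of $\chi(G(X))1_E$ by $3/d$. This variable takes values in $[0,1]$, so under the actual law

$$\Pr(E)\le\mathbb E[1-\chi(G(X))]+\mathbb E[\chi(G(X))1_E]\le\delta+4/d .$$

Together with (4), this proves (b). $\square$

### A.3 Proof of Theorem 5

By rescaling, assume $L=1$. Taylor's formula gives $f(x-te_j)\ge f(x)\exp(t\partial_jV(x)-t^2/2)$. Integrating over $x$,

$$\mathbb Ee^{t\partial_jV(X)}\le e^{t^2/2}.\tag{11}$$

The set $\Omega=\{x:\max_j|\partial_jV(x)|\le B\}$ thus has probability at least $1-2d^{-7}$. Recall that $r=1/B$. For $x\in\Omega$ and $|t|\le r$, we have $|V(x+te_j)-V(x)|\le2$. Hence, for every measurable $H\ge0$,

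$$\mathbb E[1_\Omega(X)H(X+te_j)]\le e^2\,\mathbb E[H(X)].\tag{12}$$

Partial derivatives of Lipschitz functions are set to zero where they do not exist. We first show that the discrete gradient of a Lipschitz function is rarely much larger than its Lipschitz constant. The iteration over level sets is in the spirit of Gromov and Milman [1983].

**Lemma 9.** *Let $h$ be $1$-Lipschitz, and put $\omega_l(x)=\max_\pm|h(x\pm re_l)-h(x)|$. Then $\sum_l\omega_l(X)^2\le C_1r^2\log^3d$ with probability at least $1-5d^{-6}$, where $C_1$ is universal.*

*Proof.* Fix $m\in[d]$, and let $w(x)$ be the $m$th largest of the $\omega_l(x)$. The function $w$ is $2$-Lipschitz. Put $A_t=\{w>t\}$, and let $t\ge0$ and $s>0$.

If $x\in A_{t+s}$, at least $m$ indices have $\omega_l(x)>s$. For each of them, consider the segment $x+[-r,r]e_l$. Either it stays in $A_t$, and $h$ varies on it by more than $s$, or it leaves $A_t$, and $w$ decreases by more than $s$ before the first exit. In both cases,

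$$\int_{-r}^r\big[1_{A_t}(|\partial_lh|+|\partial_lw|)\big](x+ve_l)\,dv\ge s.$$

Square this inequality, apply Cauchy–Schwarz, sum over $l$ and use (12). Since $\sum_l(|\partial_lh|+|\partial_lw|)^2\le9$ almost everywhere,

$$ms^2\Pr(X\in\Omega\cap A_{t+s})\le36e^2r^2\Pr(X\in A_t).$$

With $s^2=72e^2r^2/m$, we obtain $\Pr(X\in A_{t+s})\le\frac12\Pr(X\in A_t)+2d^{-7}$. After $\lceil7\log_2d\rceil$ iterations, $w(X)\le Cr\log d/\sqrt m$ except with probability $5d^{-7}$. Take a union bound over $m$ and sum the squares. $\square$

*Proof of Theorem 5(a).* Let $k$ be as in (2). We show that

$$\Pr(\text{the }\xi_i\text{ use distinct coordinates and }Q\text{ is flat}\mid\xi_k)\ge\tfrac12.\tag{13}$$

This suffices. By exchangeability of the steps, (13) shows that $Q$ is flat and involves coordinate $j$ with probability at least $k/(2d)$. Given such a $Q$, we have $|X_j-\tilde X_j|=r$ with probability at least $\frac1{10}\cdot2\cdot\frac1{30}\cdot\frac{29}{30}$. Hence $\mathbb E[(X_j-\tilde X_j)^2]\ge ckr^2/d$, as claimed.

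**Step 1: A noisy additive approximation.** Put $\rho=C_1r^4\log^3d$ and $\eta^2=k\rho/d$. Let $N_1,\dots,N_k$ be independent standard Cauchy variables, independent of everything else. Define

$$\hat b_i=V(X+\xi_i)-V(X)+\eta N_i,\qquad F_i(y;b)=\max_{T\subseteq[i]}\Big|V(y+\xi_T)-V(y)-\sum_{l\in T}b_l\Big|.$$

The noise is used only in the analysis. It prevents $\hat b$ from revealing much about any single coordinate of $X$.

Let $E_i$ be the event that $\xi_1,\dots,\xi_i$ use distinct coordinates. On $E_i$, the function $F_i(\cdot;b)$ is $r\sqrt k$-Lipschitz for every $b$, because $\nabla V$ is $1$-Lipschitz. Separating the sets $T$ that contain $i+1$ from the others gives

$$F_{i+1}(X;\hat b)\le\max\big\{F_i(X;\hat b),\ F_i(X+\xi_{i+1};\hat b)+\eta|N_{i+1}|\big\}.\tag{14}$$

**Step 2: The cost of one step.** We claim that, for $i<k$,

$$\mathbb E\big[1_{E_i}|F_i(X+\xi_{i+1};\hat b)-F_i(X;\hat b)|\big]\le Cr^2\sqrt{k/d}.\tag{15}$$

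The function $F_i(\cdot;\hat b)$ does not involve $\xi_{i+1}$. The left side of (15) is therefore at most

$$\frac1{2d}\sum_{j=1}^d\int_{-r}^r\mathbb E\big[1_{E_i}|\partial_jF_i(X+te_j;\hat b)|\big]\,dt,\tag{16}$$

where $\partial_j$ acts on the first argument.

Let $p_x$ be the density of $(\hat b_1,\dots,\hat b_i)$ given $X=x$ and the steps. Write $\mathbb E_\xi$ for the expectation over $\xi_1,\dots,\xi_i$, and define

$$H_j(y)=\mathbb E_\xi\Big[1_{E_i}\int|\partial_jF_i(y;b)|^2p_y(b)\,db\Big].$$

The weight $p_y$ does not depend on $j$. Thus $\sum_jH_j(y)\le kr^2$ for almost every $y$.

Fix $j$ and $|t|\le r$, and set $y=x+te_j$. The function $h=V(\cdot+te_j)-V$ is $r$-Lipschitz. The centers of the $l$th factors of $p_x$ and $p_y$ differ by $h(x+\xi_l)-h(x)$. For the standard Cauchy density $\varphi$, direct integration gives $\int\varphi(z)^2/\varphi(z-v)\,dz=1+v^2/2$. By independence of the steps,

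$$\mathbb E_\xi\int\frac{p_x^2}{p_y}=\Big(1+\frac{\mathbb E_\xi[(h(x+\xi_1)-h(x))^2]}{2\eta^2}\Big)^i.\tag{17}$$

Call $x$ *regular* if $x\in\Omega$ and $\mathbb E_\xi[(h(x+\xi_1)-h(x))^2]\le\rho/d$. By Lemma 9, applied to $h/r$, the point $X$ is regular with probability at least $1-7d^{-6}$. At a regular point, (17) is at most $(1+1/(2k))^k\le2$. The Cauchy–Schwarz inequality then gives

$$\mathbb E_\xi\Big[1_{E_i}\int|\partial_jF_i(y;b)|\,p_x(b)\,db\Big]\le\sqrt{2H_j(y)}.$$

At the other points we use the bound $|\partial_jF_i|\le r\sqrt k$. By (12), the integrand in (16) is at most

$$\sqrt2e^2\,\mathbb E\big[H_j(X)^{1/2}\big]+7d^{-6}r\sqrt k .$$

Since $\sum_jH_j^{1/2}\le r\sqrt{kd}$ almost everywhere, (15) follows.

**Step 3: The last step.** Condition on $\xi_k$. This does not affect (15) for $i\le k-2$. Now let $h=V(\cdot+\xi_k)-V$, which is again $r$-Lipschitz. From the definitions,

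$$F_k(X;\hat b)\le F_{k-1}(X;\hat b)+\max_{T\subseteq[k-1]}|h(X+\xi_T)-h(X)|+\eta|N_k|.\tag{18}$$

The functions $h_i(y)=\max_{T\subseteq[i]}h(y+\xi_T)$ are $r$-Lipschitz and independent of $X$. They satisfy $h_{i+1}(X)=\max\{h_i(X),h_i(X+\xi_{i+1})\}$. Integrating along the step and using (12), we get, for $i\le k-2$,

$$\mathbb E\big[1_\Omega(X)(h_{i+1}(X)-h_i(X))\big]\le\frac{e^2r}d\,\mathbb E\sum_j|\partial_jh_i(X)|\le\frac{e^2r^2}{\sqrt d}.$$

The same argument applies to $-h$. The middle term of (18), multiplied by $1_\Omega(X)$, thus has expectation at most $2e^2r^2k/\sqrt d$.

**Step 4: Flatness.** Truncating the Cauchy variables at $100k$ shows that $\sum_i|N_i|\le Ck\log d$ with probability at least $0.9$. The event $E_k$ fails with probability at most $k^2/d=o(1)$.

Combine (14), (15), Step 3 and Markov's inequality. With conditional probability at least $1/2$, the event $E_k$ holds, $X\in\Omega$, and

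$$F_k(X;\hat b)\le C\frac{r^2k^{3/2}}{\sqrt d}+C\eta k\log d\le C'\frac{(k\log d)^{3/2}}{\sqrt d}\le1,$$

provided that $c_0$ is small enough.

On this event, the product law $q(X+\xi_T)\propto\exp(-\sum_{l\in T}\hat b_l)$ satisfies $q\le e^2\pi$. Taking $T=\{l\}$ in the definition of $F_k$ shows that $|\hat b_l|\le3$. All marginal probabilities of $q$ therefore exceed $1/22$. As $e^2<10$, a sufficiently close rational approximation of $q$ shows that $Q$ is flat. This proves (13). $\square$

*Proof of Theorem 5(b).* Let $(X_t)$ be the stationary solution of $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,d\mathsf W_t$, where $\mathsf W$ is a Brownian motion. By (11), $\mathbb E|\nabla V(X)|^2\le d$. Hence $\mathbb E|X_t-X_0|^2\le6td$ for $t\le1$.

Put $h=\delta/(2\sqrt d)$ and $X^\pm=X_0-h\nabla V(X_0)\pm\sqrt{2h}N$, with $N$ an independent standard Gaussian vector. The pair $(X^+,X^-)$ is swap invariant. By Girsanov's formula, the relative entropy of $f$ with respect to the law of $X^\pm$ is at most

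$$\frac14\int_0^h\mathbb E|\nabla V(X_t)-\nabla V(X_0)|^2dt\le\frac34dh^2.$$

By Pinsker's inequality, the two laws are within $\delta/2$ in total variation. Couple $X^+$ and $X^-$ maximally to vectors $X$ and $\tilde X$ with density $f$. The two pairs agree with probability at least $1-\delta$. Finally, $|X^+-X^-|^2=8h|N|^2$, and $|N|^2\ge d/2$ with probability at least $1-8/d$. $\square$

### A.4 Proof of Corollary 6

(a) The average of $\sum_j\tilde\tau_j$ over $A$ is $\mathbb E|X-\tilde X|^2/(2d)$. Apply Proposition 3 and Theorem 4(a).

For the other two parts, condition on $A$. The response $Y$ is sub-Gaussian with a universal constant. Superscripts index observations.

(b) Take $W_j=\sum_i(X_j^i-\tilde X_j^i)Y^i$. Swap invariance gives $\mathbb E[(X_j-\tilde X_j)X_l]=0$ for $l\ne j$, and $\mathbb E[(X_j-\tilde X_j)X_j]=\frac12\mathbb E[(X_j-\tilde X_j)^2]$. Hence $\mathbb EW_j=0$ outside $A$. On $A$, Theorem 5(a) gives $\mathbb EW_j\ge cnkr^2/(d\sqrt m)$, with $k$ and $r$ as in (2).

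The difference $X_j-\tilde X_j$ is at most $r$ in absolute value. It vanishes outside an event of probability at most $k/d$ that is independent of $Y$. By Bernstein's inequality, with probability at least $1-1/d$,

$$\max_j|W_j-\mathbb EW_j|\le Cr\big(\sqrt{(nk/d)\log d}+\log d\big).$$

For the stated $n$, this implies $\min_{j\in A}W_j>\max_{j\notin A}|W_j|$. The knockoff+ threshold is the smallest $t$ among the nonzero $|W_j|$ with $1+\#\{W_j\le-t\}\le\alpha\#\{W_j\ge t\}$. Since $m\ge1/\alpha$, it is at most $\min_{j\in A}W_j$.

(c) Use the statistic $S_j=\sum_i(X_j^i-\mathbb E[X_j^i|X_{-j}^i])Y^i$. Under conditional resampling of feature $j$, it is centered and sub-Gaussian with variance proxy $2\sum_i(Y^i)^2$. When $S_j>0$, its upper-tail $p$-value is thus at most $\exp(-S_j^2/(4\sum_i(Y^i)^2))$.

For $j\in A$, we have $\mathbb ES_j=nm^{-1/2}\mathbb E[\mathbb V[X_j|X_{-j}]]\ge2n/(3\sqrt m)$. By Bernstein's inequality, with probability at least $1-1/d$, we have $\sum_i(Y^i)^2\le Cn$ and $S_j\ge n/(2\sqrt m)$ for all $j\in A$. The corresponding $p$-values are then at most $e^{-cn/m}\le\alpha/d$. $\square$

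### A.5 Proofs of the Results in Section 6

*Proof of Theorem 7.* The variables $Z_i=\langle a_i,X\rangle$ are independent and half-normal. The component of $X$ orthogonal to the $a_i$ is independent of them and standard Gaussian. This gives the eigenvalues, and also $|\mathbb EX_j|\le m/\sqrt d\le1$ and $\mathbb V[X_j]\le1$.

With probability at least $1-\sqrt{2/\pi}-1/16>0.1$, we have $\min_iZ_i\ge d^{-1/2}$ and $|X_j|\le5$. On this event, the law of $X_j$ given $X_{-j}$ is a standard normal law restricted to an interval containing $[X_j-1,X_j+1]$. Its density is bounded by a universal constant, so its variance is bounded below.

Now let $\tilde X$ be a knockoff. Almost surely, all corners of the box $(M,R)$ are feasible. Therefore $\langle a_i,M\rangle\ge d^{-1/2}\sum_jR_j$ for every $i$. By Lemma 2, Hoeffding's inequality and (4), except with probability $O(d^{-3})$,

$$\max_jR_j\le B,\qquad\min_i\langle a_i,X-M\rangle\ge-B|R|/\sqrt d .$$

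On this event,

$$|R|^2\le B\sum_jR_j\le B\sqrt d\,\min_iZ_i+B^2|R|,$$

and so $|R|^2\le2B\sqrt d\min_iZ_i+B^4$. It remains to use $\mathbb E\min_iZ_i\le C/m$. $\square$

*Proof of Theorem 8.* For $s\le s_\nu$, rotation invariance of the Gaussian law allows us to write $X=X^0+sN$. The knockoff (1) has $\mathbb E|X-\tilde X|^2=4s^2d$, and all its correlations equal $1-2s^2$. Taking $s^2=s_\nu^2$ and $s^2=\min\{s_\nu^2,1/2\}$ attains the two stated limits.

In general, $\operatorname{corr}(X_j,\tilde X_j)=1-2\mathbb ER_j^2$. It thus suffices to show that $\limsup\mathbb E|R|^2/d\le s_\nu^2$ for every sequence of $\delta_d$-knockoffs.

Fix $b>0$. Put $\bar R_j=R_j1\{R_j\le b\}$ and $S=|\bar R|^2/d\le b^2$. Since $\mathbb ER_j^4\le\mathbb EX_j^4\le\max\{3,\mathbb EZ_1^4\}$, we have $\mathbb E|R|^2/d\le\mathbb ES+C_\nu/b^2$. As $b$ is arbitrary, it is enough to prove that

$$\Pr(S\ge\theta)\to0\qquad\text{for every }\theta>s_\nu^2.\tag{19}$$

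Because $\delta_d\to0$, we may work under the nearby swap invariant laws. Put $Z=U^TX$ and $\phi_d(t)=d^{-1}\sum_ie^{\mathrm itZ_i}$. Under these laws, $\phi_d(t)$ still converges in probability to the characteristic function $\hat\nu(t)$.

Condition on $(M,R)$ and on the signs $\zeta_j$ with $R_j>b$. Then $Z_i=\mu_i+\sum_jU_{ji}\bar R_j\zeta_j$, with fixed numbers $\mu_i$ and independent uniform signs.

As a function of $X$, the statistic $\phi_d(t)$ has a gradient of norm $|t|/\sqrt d$, and $|\partial_j^2\phi_d(t)|\le t^2/d$. By Taylor's formula and the inequality on the cube, its conditional variance is $O((b^2t^2+b^4t^4)/d)$. Its conditional mean is

$$\frac1d\sum_ie^{\mathrm it\mu_i}\prod_j\cos(tU_{ji}\bar R_j).$$

By the first condition in (3), each product equals $e^{-t^2v_i/2}+o(1)$ uniformly, where $v_i=\sum_jU_{ji}^2\bar R_j^2$. By the second condition, $d^{-1}\sum_i(v_i-S)^2\to0$ uniformly. Hence, for each $t$,

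$$e^{-St^2/2}\,\frac1d\sum_ie^{\mathrm it\mu_i}\longrightarrow\hat\nu(t)\quad\text{in probability}.\tag{20}$$

Suppose that (19) fails. On the event $\{S\ge\theta\}$, the left side of (20) multiplied by $e^{\theta t^2/2}$ is a characteristic function. Along a subsequence, this event has probability bounded away from zero. For any $t_1,\dots,t_p$, the matrix with entries $e^{\theta(t_l-t_{l'})^2/2}\hat\nu(t_l-t_{l'})$ is therefore a limit of positive semidefinite matrices.

By Bochner's theorem, $e^{\theta t^2/2}\hat\nu(t)$ is a characteristic function. Thus $\nu$ has a Gaussian factor of variance $\theta>s_\nu^2$, a contradiction. $\square$
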